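# EXISTENCE OF WEAKLY OVERTAKING OPTIMA IN INFINITE HORIZON OPTIMIZATION WITH METRIC SWITCHING COSTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Schochetman and Smith showed that efficient solutions of a deterministic infinite horizon problem are overtaking optimal if states are reachable in bounded time and the period costs tend to zero. We determine how much of the resulting existence theorem survives when a fixed metric switching cost is added. In our undiscounted model, the system may move anywhere in a compact metric space in one period. It pays the distance moved, plus a continuous, non-negative, time-varying operating cost. With two or more states, vanishing operating costs do not guarantee an overtaking optimum. Our main result is that they guarantee a *weakly* overtaking optimum if and only if the space contains neither of two kinds of finite configuration, called relays and dumbbells. If it contains one, existence can fail under any positive, non-summable bound on the operating costs after the first period. A finite subset of the real line passes this test exactly when its points can be listed so that each at least doubles the diameter of those before it. If the operating costs are only required to be bounded, a weakly overtaking optimum is guaranteed exactly when all switches cost the same.

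## 1. Introduction

When every strategy in an infinite horizon problem has infinite total cost, strategies are usually compared through their partial sums. The overtaking criterion goes back to von Weizsäcker (1965) and Gale (1967). The weakly overtaking criterion of Brock (1970) and Halkin (1974) asks only that no competitor be cheaper, by a fixed amount, at all sufficiently long horizons. Efficiency is weaker still: a strategy must reach each of its own states at least cost.

Schochetman and Smith (2005a) connected these criteria through reachability. Under bounded time reachability, efficient strategies are average optimal if the period costs are bounded, and overtaking optimal if the period costs tend to zero (their Theorems 4.1–4.3). The latter hypothesis excludes any persistent charge for changing a production level, a capacity or a machine setup. Their Example 3.12 has two states and a unit charge for changing state. It has no overtaking optimum, but it does have a weakly overtaking one. This suggests that their existence theorem might extend to switching costs if its conclusion were weakened accordingly.

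In this paper, we find exactly when it does, for time-invariant switching costs given by a metric on a compact state space. Reachability is complete in our model, and the answer depends on the shape of the metric. Weakly overtaking optima exist for all vanishing operating costs if and only if the metric has no *relay* and no *dumbbell*. For instance, with the usual distance, the sets $\{0,1,2\}$ and $\{0,1,2,4,8\}$ have this property, whereas $\{0,1,2,3\}$ and $\{0,1,3,4\}$ do not.

We know of no earlier characterization of this kind. Schochetman and Smith (1998, 2005b) give existence theorems for average optimal and for efficient solutions. The classical results on weakly overtaking optima rely on assumptions such as convexity and stationarity; see Brock (1970) and Carlson et al (1991). Non-convex stationary problems are treated by Leizarowitz (1985) and Zaslavski (1995). Our cost structure is that of the metrical task systems of Borodin et al (1992). That literature studies competitive ratios and, in Coester and Tudose (2026), average cost under random requests. We borrow its work function. The identity in Lemma 2.1 is a non-stationary form of a standard cost decomposition, used for example by Leizarowitz (1985).

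Section 2 describes the model, and section 3 introduces the conditions on the metric. In section 4, we construct examples showing that:

- on any space with two or more points, vanishing operating costs can leave no overtaking optimum (Example 4.2);
- on any space with a relay or a dumbbell, they can leave no weakly overtaking optimum, even if they are at most $1/j$ in each period $j\ge 2$ (Examples 4.3, 4.4); and
- on any space with two different non-zero distances, bounded operating costs can leave no weakly overtaking optimum (Example 4.5).

In section 5, we prove that there are no other obstructions (Theorems 5.5, 5.6). Theorem 5.7 collects the results.

## 2. Problem Formulation

Let $(S,d)$ be a compact metric space and let $s_0\in S$. A *strategy* is an element $x=(x_1,x_2,\ldots)$ of the compact product space $X=S^{\mathbb N}$, and we put $x_0=s_0$. The *operating cost* in period $j$ is a continuous function $g_j:S\to[0,\infty)$. The cost through period $N$ is
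$$C_N(x)=\sum_{j=1}^N\big[d(x_{j-1},x_j)+g_j(x_j)\big].$$
This is the model of Schochetman and Smith (2005a) with $Y_j=S_j=S$, $f_j(s,y)=y$ and $\alpha=1$. We write $\|\cdot\|$ for the supremum norm, and call the operating costs *vanishing* if $\|g_j\|\to0$.

**Optimality Criteria:** A strategy $x$ is *overtaking optimal* if $\liminf_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X$. It is *weakly overtaking optimal* if the same holds with $\limsup$. It is *efficient* if $C_N(x)\le C_N(y)$ whenever $y_N=x_N$.

Denote the corresponding sets by $X^o$, $X^w$ and $X^e$. Then $X^o\subseteq X^w\subseteq X^e$. The second inclusion holds because a cheaper route to $x_N$ can be followed by the tail of $x$.

Put $W_0=d(s_0,\cdot)$ and, for $N\ge1$,
$$V_N(s)=\min\{C_N(x):x_N=s\},\qquad W_N(s)=\min_{t\in S}\,[V_N(t)+d(t,s)].$$
The *work function* $W_N$ is 1-Lipschitz, and
$$W_N\le W_{N+1}\le V_{N+1}=W_N+g_{N+1}.\tag{2.1}$$
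Define the continuous, non-negative functions
$$H_N=V_N-W_N,\qquad \sigma_N(s,t)=d(s,t)+W_N(s)-W_N(t).$$

**2.1 Lemma.** *For every $x\in X$ and $N\ge1$,*
$$C_N(x)=W_N(x_N)+\sum_{j=1}^N H_j(x_j)+\sum_{j=1}^{N-1}\sigma_j(x_j,x_{j+1}).$$
*Moreover, $x$ is efficient if and only if $H_j(x_j)=\sigma_j(x_j,x_{j+1})=0$ for all $j\ge1$.*

*Proof.* Substitute $g_j=W_j-W_{j-1}+H_j$ and telescope. It follows that $C_N(x)-V_N(x_N)$ is the sum of $H_j(x_j)+\sigma_j(x_j,x_{j+1})$ over $1\le j<N$, which gives the second claim. $\square$

Given $y\in X$, choose for each $N$ a strategy $z^N$ with $z^N_N=y_N$ and $C_N(z^N)=V_N(y_N)$. We call any cluster point of such a sequence $(z^N)$ a *root* of $y$.

**2.2 Lemma.** *Every strategy has a root, and every root is efficient. In particular, $X^e\ne\emptyset$.*

*Proof.* Roots exist by compactness. The equalities $H_j(z^N_j)=\sigma_j(z^N_j,z^N_{j+1})=0$ hold for $j<N$ and pass to the limit. $\square$

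## 3. Conditions on the Switching Costs

The following two configurations govern existence.

**Relay:** A *relay* from $a$ to $b\ne a$ is a sequence of distinct points $a=v_0,v_1,\ldots,v_m=b$ such that each step $(s,t)=(v_{i-1},v_i)$ satisfies
$$d(s,t)<d(s,a)+d(b,t).\tag{3.1}$$

**Dumbbell:** A *dumbbell* consists of disjoint two-point sets $P=\{p,p'\}$ and $Q=\{q,q'\}$ such that
$$d(s,t)\ge d(p,p')+d(q,q'),\qquad\forall s\in P,\ t\in Q.$$

A space without a dumbbell has at most one accumulation point, since two such points, each paired with a close neighbor, would form a dumbbell.

For $a\neq b$, let $U(a,b)$ be the set of points that can be reached from $a$ by zero or more steps satisfying (3.1). If there is no relay, then $b\notin U(a,b)$.

**3.1 Lemma.** *Suppose $S$ has no relay, and let $a\ne b$.*

*(i) If $s\in U(a,b)$ and $t\notin U(a,b)$, then $d(s,t)\ge d(s,a)+d(b,t)$ and $d(s,t)\ge d(a,b)/2$. In particular, $U(a,b)$ is open and closed.*

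*(ii) The set $U(a,b)$ contains every point strictly closer to $a$ than to $b$, and no point strictly closer to $b$ than to $a$.*

*(iii) If $d(a,a')<d(b,a')$, then $U(a',b)\subseteq U(a,b)$. If $d(b,b')<d(b,a)$, then $U(a,b')\subseteq U(a,b)$.*

*Proof.* (i) The first inequality follows from the definition. It gives
$$d(a,b)\le d(a,s)+d(s,t)+d(t,b)\le2d(s,t).$$

(ii) Take $s=a$, and then $t=b$, in (i).

(iii) We may assume $a'\ne a$ and $b'\ne b$. In the first case, $a'\in U(a,b)$ by (ii). Each $t\notin U(a,b)$ then satisfies $d(a',t)\ge d(a',a)+d(b,t)>d(b,t)$, so $t\notin U(a',b)$. In the second case, $b\notin U(a,b')$. Each $s\in U(a,b')$ then satisfies $d(s,b)\ge d(s,a)+d(b',b)>d(s,a)$, so $s\in U(a,b)$. $\square$

By (i) and (ii), a space without a relay satisfies
$$d(s,a)<d(s,b)\ \text{ and }\ d(t,b)<d(t,a)\quad\Longrightarrow\quad d(s,t)\ge d(s,a)+d(t,b).\tag{3.2}$$

Call $r\in T\subseteq S$ *remote* in $T$ if it is a farthest point of $T$ from every other point of $T$, that is,
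$$d(t,r)\ge d(t,t'),\qquad \forall t\in T\setminus\{r\},\ t'\in T.$$
Such a point is isolated in $T$, because $d(t,r)\ge\frac12\operatorname{diam}T$ for $t\neq r$.

**3.2 Lemma.** *If $S$ has no relay and no dumbbell, then every non-empty compact $T\subseteq S$ has a remote point.*

*Proof.* First let $T$ be finite, with diameter $D>0$. Say that $a$ *dominates* $b$ if $d(a,u)\ge d(b,u)$ for all $u\in T\setminus\{a,b\}$.

If $d(a,b)=D$, then one of $a,b$ dominates the other. Otherwise there are $s,t\in T\setminus\{a,b\}$ satisfying the hypotheses of (3.2). With $\Sigma=d(s,a)+d(t,b)$, we obtain $d(a,b)\ge d(s,t)\ge\Sigma$. Thus $s$ is strictly closer to $a$ than to $t$, and $b$ is strictly closer to $t$ than to $a$. A second application of (3.2) gives $d(s,b)\ge\Sigma$. Symmetrically, $d(t,a)\ge\Sigma$. Hence $\{a,s\}$ and $\{b,t\}$ form a dumbbell, a contradiction.

Among the endpoints of pairs at distance $D$, choose $a$ to maximize $\sum_{u\in T}d(a,u)$. Then $a$ dominates every point at distance $D$ from it, since if such a point dominates $a$, all the inequalities must be equalities. Fix one such point $b$.

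Suppose $a$ is not remote, so that $d(t,a)<d(t,t')$ for some $t,t'\in T$ with $t\ne a$. Then $t\ne b$. Also $a$ does not dominate $t'$, so $d(a,t')<D$ and $t'\ne b$. Consequently $d(b,t')\le d(a,t')<d(b,a)$. Applying (3.2) to the pair $a,t'$ gives
$$d(t,b)\ge d(t,a)+d(b,t')>d(t,a),$$
although $a$ dominates $b$. Thus $a$ is remote.

For general $T$, take increasing finite subsets with dense union. Any cluster point of their remote points is remote in $T$, by continuity. $\square$

**3.3 Examples.** (1) In a relay, $v_1$ is strictly closer to $a$ and $v_{m-1}$ is strictly closer to $b$, so $m\ge3$. Hence a space with at most three points has no relay and no dumbbell.

(2) Let $S$ be finite, and suppose that entering or leaving state $s$ costs $u(s)>0$, so that $d(s,t)=u(s)+u(t)$ for $s\ne t$. The first step of a relay would give $u(a)<u(b)$, and the last would give $u(b)<u(a)$. The four distances between two disjoint pairs sum to $2[d(p,p')+d(q,q')]$. Thus neither configuration occurs.

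(3) *A finite $S\subset\mathbb R$ has no relay and no dumbbell if and only if its points can be listed so that each at least doubles the diameter of the set of its predecessors.*

Indeed, a point of a finite $T\subset\mathbb R$ is remote exactly when its distance from the rest of $T$ is at least the diameter of the rest. Necessity follows by removing remote points one at a time, using Lemma 3.2.

Conversely, given such a list, the last listed point of any subset is remote in that subset. This excludes a dumbbell, which has no remote point. For $a<b$ in $S$, it also shows that $S\cap[a,b]$ has consecutive points $u<v$ with $v-u\ge(u-a)+(b-v)$. A relay from $a$ to $b$ would have a step from some $s\le u$ to some $t\ge v$. But then
$$|s-a|+|b-t|\le(u-s)+(u-a)+(b-v)+(t-v)\le t-s,$$
contrary to (3.1). The case $a>b$ is symmetric.

(4) The set $\{0,1,2,3\}$ has a relay but no dumbbell. The set $\{0,1,3,4\}$ has a dumbbell but, by the gap argument in (3), no relay.

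## 4. Non-existence of Optima

We construct our examples by prescribing the work functions. For a 1-Lipschitz function $w$, call an ordered pair $(s,t)$ of distinct points *tight* if $w(t)=w(s)+d(s,t)$. We say that $x$ *moves* at time $N$ if $x_{N+1}\ne x_N$.

**4.1 Lemma.** *Let $T\subseteq S$ be finite and non-empty. For $N\ge1$, let $w_N:T\to\mathbb R$ be 1-Lipschitz and let $h_N:T\to[0,\infty)$. Suppose that whenever $h_N(t)>0$, some pair $(s,t)$ with $h_N(s)=0$ is tight for $w_N$. Let*
$$\beta_j>2\|w_j-w_{j-1}\|+\|h_j\|,\qquad j\ge2.\tag{4.1}$$
*Then there are operating costs on $S$, with $\|g_j\|\le\beta_j$ for $j\ge2$, that have the following properties.*

*(i) There are constants $\kappa_N$ such that, for all $x\in T^{\mathbb N}$,*
$$C_N(x)=\kappa_N+w_N(x_N)+\sum_{j=1}^Nh_j(x_j)+\sum_{j=1}^{N-1}\big[d(x_j,x_{j+1})+w_j(x_j)-w_j(x_{j+1})\big].$$

*(ii) Every efficient $x$ lies in $T^{\mathbb N}$, satisfies $h_N(x_N)=0$ for all $N\geq 1$, and moves at time $N\ge1$ only along a pair tight for $w_N$.*

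*Proof.* Put $w_0=d(s_0,\cdot)$, and define on $T$
$$g_j=w_j-w_{j-1}+h_j+\|w_j-w_{j-1}\|.$$
Then $g_j\ge0$, with $g_j<\beta_j$ for $j\ge2$, and (i) follows by telescoping. Choose a Lipschitz constant $\Lambda_j>2$ for $g_j$. Extend $g_j$ to $S$ by $\min_{t\in T}[g_j(t)+\Lambda_jd(s,t)]$, truncated at $\beta_j$ when $j\ge2$.

Suppose $j\geq 1$ is the first index with $x_j\notin T$. If $g_j(x_j)=g_j(t)+\Lambda_jd(x_j,t)$ for some $t\in T$, replace $x_j$ by $t$. Otherwise $j\ge2$ and $g_j(x_j)=\beta_j$, and we replace $x_j$ by $x_{j-1}$. By the triangle inequality, either change strictly lowers $C_{j+1}$ without changing $x_{j+1}$. Thus efficient strategies remain in $T$.

Given $N$ and $z_{N+1}\in T$, define $z_N,\ldots,z_1$ backwards. Take $z_j=z_{j+1}$ if $h_j(z_{j+1})=0$, and otherwise take the point $s$ supplied by the hypothesis. All the non-negative summands in (i) with $j\le N$ vanish for $z$. They must therefore vanish for any efficient $x$ with $x_{N+1}=z_{N+1}$. This proves (ii). $\square$

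The next three examples share a construction. Fix any $\beta_j>0$ with $\sum_j\beta_j=\infty$, and take a closed polygon in the convex set of 1-Lipschitz functions on $T$. Some vertices may be *marked*. A marked vertex has a *source* $s$ and a set $I\subseteq T\setminus\{s\}$ of *targets*, with $(s,t)$ tight for each $t\in I$.

Let $\omega_1$ be the first vertex. Obtain $\omega_N$ from $\omega_{N-1}$ by advancing a distance $\beta_N/4$ along the polygon, or to the next vertex if that is nearer. Since $\sum\beta_j=\infty$, the polygon is traversed infinitely often. Put
$$(w_N,h_N)=\begin{cases}(\omega_N,\ \eta_N\mathbf 1_I),&\text{at a visit to a marked vertex},\\ ((1-\eta_N)\omega_N,\ 0),&\text{at all other times}.\end{cases}$$
We choose $\eta_N\in(0,\frac12)$ so small that (4.1) holds and $\eta=\sum_N\eta_N$ is as small as needed. Lemma 4.1 gives operating costs with $\|g_j\|\le\beta_j$ for $j\ge2$, and the following rule holds.

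**(E)** An efficient strategy stays in $T$ and moves only at marked times. At a marked time it is not at a target, and it can move only along a tight pair.

**4.2 Example (no overtaking optimum).** Let $T$ consist of two points at distance $\delta$. Take the polygon with vertices $(\delta/4,-\delta/4)$ and $(-\delta/4,\delta/4)$, neither marked. By (E), only the two constant strategies in $T$ can be efficient. Each costs at least $\delta/4$ more than the other at infinitely many horizons. Hence $X^o=\emptyset$.

**4.3 Example (a relay).** Let $a=v_0,\ldots,v_m=b$ be a relay with $m$ minimal, and let $T=\{v_0,\ldots,v_m\}$. Put
$$J_i=\{u\in T:d(v_{i-1},u)+d(u,v_i)=d(v_{i-1},v_i)\}.$$
For $i\ge2$ we have $a\notin J_i$. Otherwise (3.1) would give $d(a,v_i)<d(b,v_i)$, and $a,v_i,\ldots,v_m$ would be a shorter relay.

Choose $\epsilon>0$ so that every step satisfies (3.1) with margin at least $2\epsilon$. The first step shows that $2\epsilon\le d(a,b)$. For the step $(s,t)=(v_{i-1},v_i)$, define
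$$\psi(u)=\min\{d(s,u),\ d(s,a)+d(b,u)-2\epsilon\},\qquad \phi(u)=\frac{d(s,t)\,d(s,u)}{\ell(u)},$$
where $\ell(u)=d(s,u)+d(u,t)$. Both functions equal $0$ at $s$ and $d(s,t)$ at $t$. The first is 1-Lipschitz and satisfies $\psi(b)\le\psi(a)-2\epsilon$. The second is the peaking function of Ivakhno et al (2007). From
$$|d(s,u')d(u,t)-d(s,u)d(u',t)|\le d(u,u')\min\{\ell(u),\ell(u')\}$$
we obtain
$$|\phi(u')-\phi(u)|\le\frac{d(s,t)}{\max\{\ell(u),\ell(u')\}}\,d(u,u').$$
Thus $\phi$ is 1-Lipschitz, and its tight pairs lie within $J_i$.

Let $\omega^i=(1-\lambda)\psi+\lambda\phi$, with $\lambda\in(0,1)$ so small that $\omega^i(b)\le\omega^i(a)-\epsilon$. Its tight pairs lie within $J_i$, and on $J_i$ it equals $d(v_{i-1},\cdot)$. Take the polygon $\omega^1,\ldots,\omega^m$, and mark $\omega^i$ with source $v_{i-1}$ and targets $J_i\setminus\{v_{i-1}\}$.

Let $x$ be efficient. By (E), at the $i$th mark it is not at $v_i$, and it can move only from $v_{i-1}$ to a target. So if it lies in $\{v_0,\ldots,v_i\}$ just after that mark, then it lay in $\{v_0,\ldots,v_{i-1}\}$ at the mark. Working backwards from $i=m$, we find that $x$ is at $a$ at the first mark of every round. Since $a$ is never a target, $x$ cannot leave $a$ and return. Hence the only efficient strategy is $x=(a,a,\ldots)$.

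The inequality $\omega(b)\le\omega(a)-\epsilon$ holds on the whole polygon. For $y=(b,b,\ldots)$ and $\eta\le\epsilon/4$, Lemma 4.1(i) gives
$$C_N(y)-C_N(x)\le-\epsilon/2+\eta\le-\epsilon/4,\qquad\forall N.$$
Since $X^w\subseteq X^e$, we conclude that $X^w=\emptyset$.

**4.4 Example (a dumbbell).** Let $P,Q$ form a dumbbell, with diameters $\delta_P,\delta_Q$. Put $T=P\cup Q$ and $\delta=\min\{\delta_P,\delta_Q\}$. We record the values of a function on each pair in units of that pair's diameter. Initially both pairs have values $(\frac14,-\frac14)$. A *turn* of a pair is the path
$$(\tfrac14,-\tfrac14)\to(0,-1)\to(0,1)\to(-\tfrac14,\tfrac14),$$
during which the other pair is held fixed. The first coordinate refers to the point whose value is higher at the start of the turn. Mark the vertex $(0,1)$, with the first point as source and the second as target. The pairs take turns alternately, and four turns close the polygon.

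Values on different pairs always differ by less than $\delta_P+\delta_Q$. Hence all these functions are 1-Lipschitz, and the only tight pair at a marked vertex is (source, target). By (E), an efficient strategy stays in one pair and is at the source at each of that pair's marks. Source and target are exchanged from one turn of a pair to the next, so the strategy must move at each of these marks. There are therefore only two candidates for efficiency, $x^P$ in $P$ and $x^Q$ in $Q$.

Let $y^P$ start at the point of $P$ not occupied by $x^P$. In each turn of $P$, let it move from the second point to the first at the vertex $(0,-1)$. It is never at a target at a marked time, and its move at time $N$ contributes $\eta_N\delta_P$ to the last sum in Lemma 4.1(i). Define $y^Q$ in the same way.

Throughout a turn of $P$, we have $\omega_N(y^P_N)\le0\le\omega_N(x^P_N)$. While $P$ is held fixed, these two values are $-\delta_P/4$ and $\delta_P/4$. The same is true of $Q$, and one pair is always held fixed. Therefore
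$$\omega_N(y^P_N)-\omega_N(x^Q_N)\le-\delta/4,\qquad \omega_N(y^Q_N)-\omega_N(x^P_N)\le-\delta/4.$$
For small $\eta$, it follows that
$$C_N(y^P)\le C_N(x^Q)-\delta/16,\qquad C_N(y^Q)\le C_N(x^P)-\delta/16,\qquad\forall N.$$
Hence $X^w=\emptyset$.

Call $S$ *equilateral* if all its non-zero distances are equal.

**4.5 Example (bounded operating costs).** If $S$ is not equilateral, it has distinct points $a,b,s$ with $d(a,s)<d(b,s)$. Let $T=\{a,b,s\}$ and $\gamma=\min\{d(a,s),\,d(b,s)-d(a,s)\}$. Choose $\eta_N>0$ with $\sum\eta_N\le\gamma/2$, and define $w_N$ and $h_N$ as follows.

| $N$ | $w_N(s)$ | $w_N(a)$ | $w_N(b)$ | $h_N$ |
|---|---|---|---|---|
| odd | $0$ | $-d(a,s)$ | $\eta_N-d(b,s)$ | $\eta_N\mathbf 1_{\{s\}}$ |
| even | $\eta_N$ | $d(a,s)$ | $\min\{\eta_N+d(s,b),\ d(s,a)+d(a,b)\}$ | $\eta_N\mathbf 1_{\{b\}}$ |

Each $w_N$ is 1-Lipschitz. For odd $N$, the only tight pair is $(a,s)$. For even $N$, there is a tight pair, and every tight pair ends at $b$. Lemma 4.1 applies with constant $\beta_j$ and gives bounded operating costs.

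At an odd time, an efficient strategy is not at $s$. Nor is it at $b$, since it would have to remain there for the next, even, time. Thus it is at $a$ at every odd time. No tight pair ends at $a$, so the strategy is $x=(a,a,\ldots)$. For $y=(b,s,b,s,\ldots)$, Lemma 4.1(i) gives
$$C_N(y)-C_N(x)\le-\gamma+\sum_{j\le N}\eta_j\le-\gamma/2,\qquad\forall N.$$
Again $X^w=\emptyset$.

## 5. Existence of Optima

Call a strategy $y$ *taut* if $\sigma_N(y_N,y_{N+1})\to0$. Efficient strategies and constant strategies are taut. Say that $y$ *leads* $x$ if
$$\limsup_N\,[W_N(y_N)-W_N(x_N)]<0.$$
Let $L(x)\subseteq S$ denote the set of cluster points of the sequence $(x_N)$.

**5.1 Lemma.** *If $x\in X^e\setminus X^w$, then some taut strategy leads $x$.*

*Proof.* There are $y\in X$ and $\epsilon>0$ with $C_N(y)\le C_N(x)-\epsilon$ for all large $N$. By Lemma 2.1, $C_N(x)=W_N(x_N)$, and hence
$$W_N(y_N)+\sum_{j=1}^{N-1}\sigma_j(y_j,y_{j+1})\le W_N(x_N)-\epsilon$$
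for large $N$. Thus $y$ leads $x$. The sums are bounded by $\operatorname{diam}S$, so $y$ is taut. $\square$

In the next three lemmas, we assume that $\|g_j\|\to0$, that $x$ and $y$ are taut, and that $y$ leads $x$. Fix $\epsilon>0$ such that $W_N(y_N)\le W_N(x_N)-2\epsilon$ for all large $N$.

**5.2 Lemma.** *For all large $N$,*
$$\max\{d(x_N,x_{N+1}),\ d(y_N,y_{N+1})\}\le d(y_N,x_{N+1})-\epsilon.$$

*Proof.* By tautness,
$$d(x_N,x_{N+1})=W_N(x_{N+1})-W_N(x_N)+o(1),$$
and likewise for $y$. By (2.1),
$$W_N(y_{N+1})\le W_{N+1}(y_{N+1})\le W_{N+1}(x_{N+1})-2\epsilon\le W_N(x_{N+1})+\|g_{N+1}\|-2\epsilon.$$
Both distances are therefore at most $W_N(x_{N+1})-W_N(y_N)-2\epsilon+o(1)$. Now use the fact that $W_N$ is 1-Lipschitz. $\square$

In the absence of relays, this inequality forces a fixed partition of the states between $x$ and $y$.

**5.3 Lemma.** *If $S$ has no relay, there is an open and closed $U\subseteq S$ with the following properties.*

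*(i) For all large $N$, we have $x_N\in U$, $y_N\notin U$ and*
$$d(s,t)\ge d(s,x_N)+d(y_N,t),\qquad\forall s\in U,\ t\notin U.$$

*(ii) Every taut strategy is either eventually in $U$ or eventually outside $U$.*

*(iii) If $z$ is taut and some root of $z$ is eventually in $U$, then $z$ is eventually in $U$.*

*Proof.* By Lemmas 5.2 and 3.1(iii), for large $N$,
$$U(x_{N+1},y_{N+1})\subseteq U(x_{N+1},y_N)\subseteq U(x_N,y_N).$$
Cover $S$ by finitely many sets of diameter less than $\epsilon$. For large $N$ we have $d(x_N,y_N)\ge2\epsilon$, so Lemma 3.1(i) shows that $U(x_N,y_N)$ is a union of members of this cover. The decreasing sequence is therefore eventually equal to one set $U$, and (i) follows.

For $s\in U$, $t\notin U$ and large $N$, part (i) gives
$$\sigma_N(s,t)\ge[W_N(s)+d(s,x_N)]-[W_N(t)-d(y_N,t)]\ge W_N(x_N)-W_N(y_N)\ge2\epsilon.\tag{5.1}$$
Thus a taut strategy leaves $U$ only finitely often, which proves (ii).

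For (iii), let $z^N$ be the strategies defining the root. Take $K$ so large that (5.1) holds from time $K$ on and the root is in $U$ at time $K$. Then $z^N_K\in U$ for infinitely many $N>K$. Since $\sigma_j(z^N_j,z^N_{j+1})=0$ for $j<N$, (5.1) yields $z_N=z^N_N\in U$ for these $N$. Apply (ii). $\square$

**5.4 Lemma.** *Let $r$ be remote in a compact set $T\supseteq L(x)\cup L(y)$. If $r\in L(x)$, then $x_N\to r$. If $r\in L(y)$, then $y_N\to r$.*

*Proof.* Choose an open ball about $r$ whose closure meets $T$ only in $r$. Suppose $r\in L(x)$ and $x_N\not\to r$. Then $x$ leaves this ball infinitely often. Along a subsequence, $x_N\to r$, $x_{N+1}\to t\ne r$ and $y_N\to b$, where $t,b\in T$. Lemma 5.2 gives $d(t,r)<d(t,b)$, contrary to remoteness.

If $r\in L(y)$ and $y_N\not\to r$, use the times at which $y$ enters the ball. Along a subsequence, $y_N\to t\ne r$, $y_{N+1}\to r$ and $x_{N+1}\to a$. Then $d(t,r)<d(t,a)$, again a contradiction. $\square$

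We can now prove our main existence result.

**5.5 Theorem.** *If $S$ has no relay and no dumbbell, and $\|g_j\|\to0$, then $X^w\ne\emptyset$.*

*Proof.* Suppose $X^w=\emptyset$. By Lemma 5.1, every efficient strategy is led by a taut one.

*Step 1. Every efficient $x$ is led by a taut $y$ such that $L(y)\cup L(x')$ has at least two points for every efficient $x'$.*

If a non-convergent taut strategy leads $x$, take it for $y$. Otherwise all taut strategies leading $x$ converge. The 1-Lipschitz function
$$\Psi(b)=\limsup_N\,[W_N(b)-W_N(x_N)]$$
then has a negative minimum. Let $b$ be a minimizer and put $y=(b,b,\ldots)$, which is taut and leads $x$. Suppose an efficient $x'$ converges to $b$, and let $y'$ be a taut strategy leading $x'$. Then
$$\limsup_N\,[W_N(y'_N)-W_N(x_N)]<\Psi(b)<0.$$
So $y'$ leads $x$, and hence converges to a point $b'$ with $\Psi(b')<\Psi(b)$. This contradiction proves the claim.

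*Step 2. A chain of strategies.*

If $S$ is infinite, let $p$ be its unique accumulation point. Otherwise let $p$ be any point. Put $y^0=(p,p,\ldots)$. For $i\ge1$, let $x^i$ be a root of $y^{i-1}$, let $y^i$ lead $x^i$ as in Step 1, and let $U_i$ be the set given by Lemma 5.3 for $x^i,y^i$. Define
$$Z_i=L(y^i)\cup L(x^{i+1}),\qquad T_n=\overline{\bigcup_{i\ge n}Z_i},\qquad i,n\ge0.$$
By Step 1 and Lemma 5.3,
$$|Z_i|\ge2,\qquad Z_{i-1}\subseteq U_i,\qquad Z_i\cap U_i=\emptyset,\qquad\forall i\ge1.\tag{5.2}$$
Indeed, $x^i$ is eventually in $U_i$, and therefore so is $y^{i-1}$. Also $y^i$ is eventually outside $U_i$, and therefore so is its root $x^{i+1}$.

*Step 3. Let $r$ be remote in $T_n$ and let $i>n$. Then:*

*(a) if $r\in L(x^i)$, then $Z_{i-1}=\{r\}$;*

*(b) if $r\in L(y^i)$, then $U_i\cap T_n$ is a single point.*

In case (a), $x^i$ converges to $r$ by Lemma 5.4. Fix $b\in L(y^i)$, and suppose $s\in Z_{i-1}\setminus\{r\}$. For every $t\in Z_i$, remoteness and a passage to the limit in Lemma 5.3(i) give
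$$d(s,r)\ge d(s,t)\ge d(s,r)+d(b,t).$$
Thus $Z_i=\{b\}$, contrary to (5.2).

In case (b), $y^i$ converges to $r$. Fix $a\in L(x^i)$ and $t\in Z_i\setminus\{r\}$. For every $s\in U_i\cap T_n$, we obtain in the same way
$$d(t,r)\ge d(s,t)\ge d(s,a)+d(r,t),$$
so $s=a$.

In either case $Z_{i-1}$ is a single point, and so $i=1$ by (5.2).

*Step 4. The contradiction.*

Each $T_n$ has a remote point $r_n$ by Lemma 3.2. For $n\ge1$, Step 3 shows that $r_n\notin Z_i$ for all $i>n$. Since $r_n$ is isolated in $T_n$, it is not in $T_{n+1}$. The sets $T_1,T_2,\ldots$ thus decrease strictly. Hence $T_0$ is infinite, and it accumulates at $p$.

Now $r_0$ is isolated in $T_0$. It therefore differs from $p$, and belongs to $L(x^i)\cup L(y^i)$ for some $i\ge1$. By Step 3, $i=1$. Case (a) is impossible because $p\in Z_0$. Case (b) is impossible because $U_1$ is a neighborhood of $p$. $\square$

**5.6 Theorem.** *If $S$ is equilateral, then for arbitrary operating costs some strategy minimizes $C_N$ for infinitely many $N$. In particular, $X^w\ne\emptyset$.*

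*Proof.* By compactness, $S$ is finite. Suppose a strategy $z$ is optimal to its state at time $M+1$ and moves at time $M$. Then $z$ minimizes $C_M$, because any other strategy could switch to $z_{M+1}$ at no greater switching cost.

Let $z^N$ minimize $C_N$, and let $x$ be a cluster point of $(z^N)$. It is efficient by Lemma 2.2. Given $K\geq 1$, choose $N\ge K$ such that $z^N$ agrees with $x$ through period $K$. Let $M\in[K,N]$ be the largest period through which they agree. If $M=N$, then $x$ minimizes $C_M$. If $M<N$, then one of $x,z^N$ moves at time $M$, and both are optimal to their states at time $M+1$. Again $x$ minimizes $C_M$. $\square$

We close with the full classification.

**5.7 Theorem.** *Let $S$ be a compact metric space with at least two points, and let $s_0\in S$ be arbitrary. Let $\beta_j>0$ satisfy $\beta_j\to0$ and $\sum\beta_j=\infty$.*

*(i) If $\sum\|g_j\|<\infty$, then $X^o\ne\emptyset$.*

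*(ii) There are operating costs with $\|g_j\|\le\beta_j$ for $j\ge2$ for which $X^o=\emptyset$.*

*(iii) The following are equivalent:*

- *$X^w\ne\emptyset$ for all vanishing operating costs;*
- *$X^w\ne\emptyset$ whenever $\|g_j\|\le\beta_j$ for all $j\ge2$;*
- *$S$ has no relay and no dumbbell.*

*(iv) The following are equivalent:*

- *$X^w\ne\emptyset$ for all operating costs;*
- *$X^w\ne\emptyset$ for all uniformly bounded operating costs;*
- *$S$ is equilateral.*

*Proof.* In (i), a constant strategy has finite total cost. By Theorem 3.3 of Schochetman and Smith (2005a), a strategy of least total cost then exists and is overtaking optimal. Part (ii) is Example 4.2. Part (iii) follows from Examples 4.3 and 4.4 and Theorem 5.5. Part (iv) follows from Example 4.5 and Theorem 5.6. $\square$

**Remarks.** (1) The condition in (iii) fails for every space with two accumulation points, and in particular for every non-degenerate interval. For $n$ states it can be tested in $O(n^4)$ arithmetic operations, by one graph search for each pair and one check for each quadruple.

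(2) Our proofs use the symmetry and time invariance of $d$. We do not treat asymmetric or time-varying switching costs.

## REFERENCES

1. Borodin, A., N. Linial and M. E. Saks. 1992. An optimal on-line algorithm for metrical task system. *Journal of the ACM.* **39** 745-763.
2. Brock, W. A. 1970. On existence of weakly maximal programmes in a multi-sector economy. *Review of Economic Studies.* **37** 275-280.
3. Carlson, D. A., A. Haurie and A. Leizarowitz. 1991. *Infinite Horizon Optimal Control: Deterministic and Stochastic Systems, 2nd ed.* Springer-Verlag, New York.
4. Coester, C. and A. Tudose. 2026. Markov metrical task systems. arXiv:2611.37867.
5. Gale, D. 1967. On optimal development in a multi-sector economy. *Review of Economic Studies.* **34** 1-18.
6. Halkin, H. 1974. Necessary conditions for optimal control problems with infinite horizons. *Econometrica.* **42** 267-272.
7. Ivakhno, Y., V. Kadets and D. Werner. 2007. The Daugavet property for spaces of Lipschitz functions. *Mathematica Scandinavica.* **101** 261-279.
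8. Leizarowitz, A. 1985. Infinite horizon autonomous systems with unbounded cost. *Applied Mathematics and Optimization.* **13** 19-43.
9. Schochetman, I. E. and R. L. Smith. 1998. Existence and discovery of average optimal solutions in deterministic infinite horizon optimization. *Mathematics of Operations Research.* **23** 416-432.
10. Schochetman, I. E. and R. L. Smith. 2005a. Optimality criteria for deterministic discrete-time infinite horizon optimization. *International Journal of Mathematics and Mathematical Sciences.* **2005** 57-80. (Statement numbers refer to the manuscript of September 25, 2004.)
11. Schochetman, I. E. and R. L. Smith. 2005b. Existence of efficient solutions in infinite horizon optimization under continuous and discrete controls. *Operations Research Letters.* **33** 97-104.
12. Von Weizsäcker, C. C. 1965. Existence of optimal programs of accumulation for an infinite time horizon. *Review of Economic Studies.* **32** 85-104.
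13. Zaslavski, A. J. 1995. Optimal programs on infinite horizon I, II. *SIAM Journal on Control and Optimization.* **33** 1643-1686.
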